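# The Weakest Regularity Condition for Vector Programs with First-Order Approximations Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector programs with a constraint $0\in F(x)$, where $F$ has closed convex values in $\mathbb R^p$, $F(\bar x)$ is a polyhedral cone, and one knows only a convex approximation at $\bar x$ of each support function of $F$. We find the optimality condition that is exact for this information, and hence the weakest regularity condition that guarantees Karush-Kuhn-Tucker multipliers for differentiable objectives. For rational polyhedral approximations this regularity condition is undecidable, already for three variables and a fixed number of inequality constraints. With four variables it is undecidable even under the regularity condition of Amahroq and Gadhi, once their semicontinuity hypotheses are removed. It is decidable for inequality constraints in at most two variables, and for equality constraints in every finite dimension.

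**Mathematics Subject Classification:** Primary 90C29; Secondary 90C46, 49J52, 03D35.

**Key words:** Approximation, Karush-Kuhn-Tucker multipliers, Regularity condition, Support function, Undecidability.

## 1. Introduction

Halkin [11] proved a multiplier rule that needs derivatives only at the optimal point. Nonsmooth rules in the same spirit were given by Ioffe [15] for small convex subdifferentials and by Sussmann [19] for generalized differential quotients. Dolgopolik [7] obtained a constraint qualification and sharp optimality conditions for quasidifferentiable programs.

This paper deals with the problem

$$(P):\qquad f(x)\to M\text{-optimal}\quad\text{subject to}\quad 0\in F(x),$$

where $f$ maps a Banach space $X$ into $\mathbb R^k$, $M\neq -M$ is a convex cone, and $F$ has closed convex values in $\mathbb R^p$.

Dien [6] treated Lipschitz problems of this kind through the support function $C_F(y,x)$ of $F(x)$. Amahroq and Gadhi [2] replaced the Clarke subdifferential of $C_F(y,\cdot)$ by an approximation in the sense of [1, 16]. They proposed a regularity condition, accompanied by semicontinuity hypotheses, to obtain Karush-Kuhn-Tucker (KKT) multipliers.

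Their work raises the question of exactly which approximations guarantee multipliers. For fully known smooth constraints the weakest qualification is due to Gould and Tolle [10], but it involves the tangent cone, which approximations do not determine. We answer the question for convex approximations when $F(\bar x)$ is a polyhedral cone.

* The exact optimality condition is the existence of a continuous field of multipliers (Theorem 1). It yields the weakest regularity condition.
* For rational polyhedral approximations, no algorithm decides this regularity condition (Theorem 2). Regularity and semicontinuity together suffice for multipliers, but if either one is dropped the question becomes undecidable. Consequently no algorithmically verifiable sufficient condition is also necessary.
* For the same kind of data, the question is decidable for inequalities in at most two variables, so the three variables of Theorem 2 are optimal. For equations it is decidable in every finite dimension (Theorems 3 and 4).

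The closest earlier work is that of Franek and Krčál [9]. Building on [5], they showed that robust solvability of piecewise linear equations on a polyhedron is an extension problem for maps into spheres, and is undecidable. Our treatment of equations adapts their extension argument. In the present problem, however, equations are the decidable case. Undecidability comes from inequalities, through the word problem for groups. Continuous multiplier fields are related to the decision rules of minimax theory [3].

Section 2 fixes the definitions. Section 3 contains the exact optimality condition and Section 4 the undecidability theorem. Section 5 treats mathematical programming problems.

## 2. Preliminaries

Throughout, $\bar x=0$, and $|\cdot|$ is the Euclidean norm. For a cone $D$, the negative polar cone is $D^*$. We call a feasible point $0$ a *solution* of (P) if it is locally $M$-optimal: for feasible $x$ near $0$, $f(x)-f(0)\in M$ implies $f(0)-f(x)\in M$.

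For a set $S\subset\mathbb R^p$ put $C_S(y)=\sup_{z\in S}\langle y,z\rangle$. The barrier cone of $S$ is the set where $C_S$ is finite. We write $C_F(y,x)=C_{F(x)}(y)$ and fix a polyhedral cone $N\ne\{0\}$ in $\mathbb R^p$.

DEFINITION 1 [1]. *A set $A_f\subset L(X,\mathbb R^k)$ is an approximation of $f$ at $0$ if $\operatorname{dist}(f(x)-f(0),A_fx)=o(\|x\|)$.*

We use convex approximations. Some such restriction is needed for a multiplier rule, since $-|x|$ has a maximum at $0$ and admits $\{-1,1\}$ as an approximation.

A *datum* is a family of nonempty convex weak-star compact sets $A(y)\subset X^*$, $y\in N$, such that $A(\lambda y)=\lambda A(y)$ for $\lambda\ge0$ and $\bigcup_{|y|=1}A(y)$ is bounded. For $\varepsilon>0$, let $\mathcal S_\varepsilon(x)$ be the family of nonempty closed convex sets $S$ with barrier cone $N$ such that

$$\operatorname{dist}\big(C_S(y),\langle A(y),x\rangle\big)\le\varepsilon|y|\,\|x\|\qquad\text{for all }y\in N .$$

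DEFINITION 2. *A mapping $F$ is compatible with $A$ if $C_F(y,\cdot)$ is continuous for each $y\in N$ and, for each $\varepsilon>0$, $F(x)\in\mathcal S_\varepsilon(x)$ for all $x$ near $0$.*

Thus $F(0)=N^*$, and $A(y)$ is an approximation of $C_F(y,\cdot)$ at $0$, uniformly for $|y|=1$. We call the constraint *ordinary* if $F(x)=h(x)+N^*$ with $h$ continuous and single-valued. It then reads $h(x)\ge0$ when $N=\mathbb R^p_+$, and $h(x)=0$ when $N=\mathbb R^p$.

For an objective with derivative $T$ at $0$, the multiplier rule of [2] becomes

$$m^*\circ T\in A(y^*)\qquad\text{for some } m^*\in M^*\setminus\{0\},\ y^*\in N. \tag{KKT}$$

DEFINITION 3. *The datum $A$ is Lagrange regular if (KKT) holds whenever $0$ is a solution of (P), $F$ is compatible with $A$, $f$ is continuous and has Fréchet derivative $T$ at $0$, and $M\ne\mathbb R^k$ has nonempty interior. Here $k$ is arbitrary.*

At the point $0$, the semicontinuity and regularity hypotheses of [2] give the following two conditions.

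**(U)** The graph of $A$ is closed, where $X^*$ has the weak-star topology.

**(R)** There is $c>0$ such that $\|a\|\ge c|y|$ for all $y\in N$ and $a\in A(y)$.

Algorithmic questions require data with a finite description.

DEFINITION 4. *Let $X=\mathbb R^n$ and let $N$ be $\mathbb R^p_+$ or $\mathbb R^p$. A cellular datum is given by a rational triangulation of $\{y\in N:|y|_1=1\}$ and a rational polytope $A_\sigma$ for each cell (relatively open simplex) $\sigma$, with $A(y)=A_\sigma$ for $y\in\sigma$.*

LEMMA 1. *Let $Z$ be a metric space and $V$ a convex subset of a normed space. Let $\Psi(v,z)$ be convex in $v\in V$ and upper semicontinuous in $z\in Z$. If $\inf_v\Psi(v,z)<0$ for all $z$, there is a continuous $v:Z\to V$ with $\Psi(v(z),z)<0$.*

*Proof.* A constant choice works near each point. Combine these choices by a locally finite partition of unity. □

Let $\mathcal A=\bigcup_{y\in N}A(y)$. This is a cone, not necessarily convex.

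LEMMA 2. *Let $T$ and $M$ be as in Definition 3, and put $D=\{x:Tx\in\operatorname{int}M\}$.*

*(a) (KKT) fails if and only if $D\neq\emptyset$ and $D^*\cap\mathcal A=\{0\}$.*

*(b) If $0$ is a solution for some $f$ with derivative $T$, and $Z\subset D$ is compact, then $\tau Z$ contains no feasible point for small $\tau>0$.*

*(c) If $D$ contains no feasible point, then $0$ is a solution for $f(x)=Tx-\|x\|^2m_1$, where $m_1\in\operatorname{int}M$.*

*Proof.* (a) If $D=\emptyset$, separation gives $m^*\in M^*\setminus\{0\}$ with $m^*\circ T=0\in A(0)$. If $D\ne\emptyset$, then $D^*=M^*\circ T$, and $m^*\circ T\neq0$ for $m^*\in M^*\setminus\{0\}$.

(b) For small $\tau$ we have $f(\tau x)-f(0)\in\operatorname{int}M$ on $Z$, and $\operatorname{int}M\cap(-M)=\emptyset$.

(c) If $x\ne0$ and $f(x)\in M$, then $x\in D$. □

## 3. Optimality Conditions

The least value of the support function that the datum allows, with tolerance $\varepsilon$, is

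$$\Lambda_\varepsilon(y,x)=\inf\{C_S(y):S\in\mathcal S_\varepsilon(x)\},\qquad \inf\emptyset=+\infty .$$

It depends only on $A$, and it satisfies

$$\Lambda_\varepsilon(y,x)\ge\min_{a\in A(y)}\langle a,x\rangle-\varepsilon|y|\,\|x\|. \tag{1}$$

Let $\Sigma$ be the set of Euclidean unit vectors of $M^*\times N$.

THEOREM 1. *Let $A$ be a datum, $A_f\subset L(X,\mathbb R^k)$ a nonempty bounded convex set, and $M\ne-M$ a convex cone. The following are equivalent.*

*(i) The point $0$ is a solution of (P) for some $F$ compatible with $A$ and some continuous $f$ that has $A_f$ as an approximation at $0$.*

*(ii) There is a continuous map $x\mapsto(m^*(x),y^*(x))\in\Sigma$ on a punctured neighborhood of $0$ such that, for each $\varepsilon>0$ and all sufficiently small $x\neq0$,*

$$\Lambda_\varepsilon(y^*(x),x)\le\sup_{T\in A_f}\langle m^*(x),Tx\rangle+\varepsilon\|x\|. \tag{2}$$

*Proof.* Assume (i), with $f(0)=0$. As in [2], we shift $M$ along a vector $m_1\in\operatorname{ri}M$. For small $x\neq0$, the closed convex set

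$$\big(\|x\|^2m_1+\operatorname{cl}M-f(x)\big)\times F(x)$$

does not contain the origin. Otherwise $x$ would be feasible with $f(x)\in\operatorname{ri}M$. Optimality would give $-f(x)\in M$, hence $0\in\operatorname{ri}M$ and $M=-M$.

By separation, some $(m^*,y^*)\in M^*\times N$ satisfies

$$\langle m^*,\|x\|^2m_1-f(x)\rangle+C_F(y^*,x)<0 .$$

Lemma 1 gives a continuous choice of this pair. It never vanishes, so we normalize it. For small $x$ we have $\Lambda_\varepsilon(\cdot,x)\le C_F(\cdot,x)$, and (2) follows from Definition 1.

Assume (ii). Inequality (2) persists when $\varepsilon$ increases. So on a punctured ball there is a continuous function $\varepsilon(x)>0$, tending to $0$ with $x$, such that (2) holds with $\varepsilon=\varepsilon(x)$. Put $r(x)=\varepsilon(x)\|x\|$. For each $x$ choose $S\in\mathcal S_{\varepsilon(x)}(x)$ and $T\in A_f$ with

$$C_S(y^*(x))-\langle m^*(x),Tx\rangle<2r(x),$$

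and set $S_x=S-2r(x)y^*(x)$ and $v_x=Tx+2r(x)m^*(x)$. For all $x'$ near $x$,

$$S_x\in\mathcal S_{4\varepsilon(x')}(x'),\qquad \operatorname{dist}(v_x,A_fx')\le4r(x'),\qquad C_{S_x}(y^*(x'))<\langle m^*(x'),v_x\rangle. \tag{3}$$

The first two relations hold because $A$ and $A_f$ are bounded. The third holds at $x'=x$ by construction. It persists because a finite convex function on a polyhedral cone is upper semicontinuous [18, Theorem 10.2].

Take a locally finite partition of unity $(\psi_i)$ subordinate to these neighborhoods, with corresponding points $x_i$. Define

$$f(x)=\sum_i\psi_i(x)v_{x_i},\qquad F(x)=\operatorname{cl}\sum_i\psi_i(x)S_{x_i},\qquad f(0)=0,\quad F(0)=N^*.$$

All three relations in (3) are preserved by convex combinations. Hence $f$ is continuous with approximation $A_f$, and $F$ is compatible with $A$. For feasible $x\neq0$ we get

$$0\le C_F(y^*(x),x)<\langle m^*(x),f(x)\rangle,$$

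so $f(x)\notin M$. Thus $0$ is a solution. □

Taking $A_f=\{T\}$ gives the weakest regularity condition, expressed through the datum alone.

COROLLARY 1. *A datum is Lagrange regular if and only if every pair $(T,M)$ as in Definition 3 that satisfies (ii) with $A_f=\{T\}$ also satisfies (KKT).*

The next statement is a pointwise form of the rule in [2], proved by a fixed point argument in the tradition of [11, 15]. We include it for comparison with Theorem 2.

COROLLARY 2. *A datum that satisfies both (U) and (R) is Lagrange regular.*

*Proof.* Let (ii) hold for $\{T\}$, and suppose that $m^*\circ T\notin A(y)$ for all $\mu=(m^*,y)\in\Sigma$. Separation, (U), Lemma 1 and compactness give a continuous $\xi:\Sigma\to X\setminus\{0\}$ and $c>0$ with

$$\min_{a\in A(y)}\langle a-m^*\circ T,\xi(\mu)\rangle\ge c .$$

The cone $M^*\times N$ is not a subspace, so $\Sigma$ is homeomorphic to a closed ball. By Brouwer's theorem, $\mu\mapsto(m^*(\tau\xi(\mu)),y^*(\tau\xi(\mu)))$ has a fixed point. For small $\varepsilon$ and $\tau$ this contradicts (1) and (2). Hence $m^*\circ T\in A(y)$ for some $(m^*,y)\in\Sigma$, and (R) forces $m^*\ne0$. □

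## 4. Undecidability of the Regularity Condition

We now state the main result.

THEOREM 2. *There is an integer $p$ such that, for $N=\mathbb R^p_+$, no algorithm decides Lagrange regularity in either of the following classes of cellular data:*

*(a) $X=\mathbb R^3$ and (U) holds;*

*(b) $X=\mathbb R^4$ and (R) holds.*

*This remains true if Definition 3 is restricted to ordinary constraints $h(x)\ge0$, and also if it is further restricted to locally Lipschitz $h$ and linear scalar objectives. In (b) one may also require that $h$ be piecewise linear and satisfy the regularity condition of [2, Definition 3] on a neighborhood of $0$.*

By the Novikov-Boone theorem [4, 17], some finitely presented group has an unsolvable word problem. Hence there is a finite connected two-dimensional simplicial complex $K$ for which no algorithm decides whether a closed edge path is null-homotopic. After subdivision, $K$ has $p\ge6$ vertices and contains two disjoint edges.

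Regard $K$ as a union of faces of the simplex $\Delta=\{y\in\mathbb R^p_+:|y|_1=1\}$, whose vertices are $e_1,\dots,e_p$. Give $\Delta$ the metric $\frac12|y-y'|_1$. The distance from $y$ to a face is then the sum of the coordinates of $y$ that do not belong to that face.

Let $\gamma$ be a closed edge path with consecutive closed edges $\gamma_1,\dots,\gamma_l$, indexed cyclically. By inserting a detour followed by its reverse, we may assume that two of these edges are disjoint. Let $B=[-1,1]^2$, with the metric $|w-w'|_1$. Cut the closure of $B\setminus\frac12B$ along rational rays into consecutive closed sectors $B_1,\dots,B_l$, and put

$$E=\big(\tfrac12B\times K\big)\cup\bigcup_r(B_r\times\gamma_r).$$

Let $d_E$ be the distance to $E$ in $B\times\Delta$, for the sum of the two metrics.

Choose rational points $u_r\in\partial B$, each lying in $B_r$ and in no other sector. Choose a rational $\delta$ with $0<\delta<1/(2p)$, so small that

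* $u_r$ is at distance at least $2\delta$ from all sectors other than $B_r$;
* the arc of $\partial B$ from $u_r$ to $u_{r+1}$ is at distance at least $2\delta$ from all sectors other than $B_r$ and $B_{r+1}$.

Put $\kappa=\delta/20$.

LEMMA 3. *If a continuous map $\theta:B\to\Delta$ satisfies $d_E(w,\theta(w))<2\delta$ for all $w$, then $\gamma$ is null-homotopic in $K$.*

*Proof.* Let $\varrho(y)\in\Delta$ be the normalization of the vector with coordinates $(y_j-2\delta)_+$. This vector is nonzero because $2\delta<1/p$. If $y$ is at distance less than $2\delta$ from a face, then $\varrho(y)$ lies in that face.

Therefore $\varrho\circ\theta$ maps $B$ into $K$. It maps $u_r$ into $\gamma_r$, and the arc from $u_r$ to $u_{r+1}$ into $\gamma_r\cup\gamma_{r+1}$. A parametrization of $\gamma$ by $\partial B$ that runs through $\gamma_r$ on $B_r\cap\partial B$ has the same two properties. Since the sets $\gamma_r$ and $\gamma_r\cup\gamma_{r+1}$ are contractible, the two loops are homotopic. The first extends over $B$. □

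LEMMA 4. *From $\gamma$ one can compute a rational triangulation of $\Delta$, a rational point $w_\sigma\in B$ for each cell $\sigma$, and a family of marked full-dimensional cells with pairwise disjoint closures, such that:*

*(α) $d_E(w_\sigma,y)\ge\delta$ for every cell $\sigma$ and every $y\in\sigma$;*

*(β) each corner $v$ of $B$ equals $w_{\sigma_v}$ for some marked cell $\sigma_v$;*

*(γ) if $d_E(w,y)\ge2\delta$, then some marked cell $\sigma$, different from the four cells $\sigma_v$, satisfies $|w-w_\sigma|_1\le\delta/2$ and $\sigma\subset(1-\kappa)y+\kappa\Delta$.*

*Proof.* Let $G$ be a finite rational $\delta/2$-net in $B$. The sets $(1-\kappa)y+\kappa\Delta$ are translates of one simplex. So there is a finite family $\mathcal O$ of nonempty open subsets of $\Delta$ such that each of these translates contains a member of $\mathcal O$.

Take a fine triangulation. For each pair $(g,O)\in G\times\mathcal O$ with $d_E(g,\cdot)\ge\delta$ on $O$, mark a cell $\sigma\subset O$ and put $w_\sigma=g$. To check (γ), take $g$ within $\delta/2$ of $w$ and $O\subset(1-\kappa)y+\kappa\Delta$. Then $d_E(g,\cdot)\ge2\delta-\delta/2-\kappa\ge\delta$ on $O$, so this pair has a marked cell.

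The barycenter of $\Delta$ is at distance at least $1/2$ from $K$. Mark four more cells near it and assign the corners of $B$ to them. If the triangulation is fine enough, all marked cells can be chosen with disjoint closures.

Every $y\in\Delta$ is at distance at least $1/2$ from one of two disjoint edges $\gamma_r$, and then $d_E(u_r,y)\ge2\delta$. If the mesh is at most $\delta$, each remaining cell therefore satisfies (α) with some $u_r$ as $w_\sigma$.

This proves existence. For a given candidate, the requirements are first-order statements over the reals with rational coefficients, so they are decidable [20]. An exhaustive search finds a valid candidate. □

*Proof of Theorem 2.* We compute from $\gamma$ a datum of each class, and show that it is Lagrange regular exactly when $\gamma$ is not null-homotopic.

*Step 1: the data.* Write the points of $\mathbb R^3$ as $(t,w)$ and those of $\mathbb R^4$ as $(t,w,s)$, with $w\in\mathbb R^2$. Regard a covector $a=(a_0,b)\in\mathbb R\times\mathbb R^2$ as the affine function $a(w)=a_0+\langle b,w\rangle$. For $v\in B$ define the polytopes

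$$\Pi(v,\alpha)=\{a:|b|_\infty\le1,\ \alpha\le a(v)\le1\},\qquad Q_v=\{a:\max_B|a|\le6,\ a(v)\ge\delta/4\},$$

and let $\Pi_0=[0,1]\times\{0\}$. Every $a\in\Pi(v,0)$ satisfies $\max_B|a|\le5$. In particular $\Pi(v,\delta)\subset Q_v$.

In case (a), the value of $A$ on $\Delta$ is

* $\Pi(w_\sigma,\delta)$ on each marked cell $\sigma$;
* $\Pi(w_\sigma,0)$ on the proper faces of each marked cell $\sigma$;
* $\Pi_0$ elsewhere.

Since $\Pi(w_\sigma,0)$ contains both $\Pi(w_\sigma,\delta)$ and $\Pi_0$, condition (U) holds.

In case (b), the value of $A$ is $Q_v\times\{1\}$ on each of the four cells $\sigma_v$, and $\Pi(w_\sigma,\delta)\times\{1\}$ on every other cell $\sigma$. The last coordinate gives (R).

Compatible constraints always exist: take $h_j=t$ in (a) and $h_j=t+s$ in (b), for all $j$.

Put $\widehat Q_w=Q_w$ in (a) and $\widehat Q_w=Q_w\times\{1\}$ in (b). An affine function attains its maximum over $B$ at a corner, so $Q_w\subset\bigcup_vQ_v$, the union being over the corners. Also, $\Pi(v,0)$ generates the half-space $\{a:a(v)\ge0\}$. By (β), in both cases

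$$\widehat Q_w\subset\mathcal A\qquad\text{for all }w\in B. \tag{4}$$

*Step 2: if the datum is not Lagrange regular, then $\gamma$ is null-homotopic.* Let $0$ be a solution of a problem as in Definition 3 for which (KKT) fails. By Lemma 2(a), $D\neq\emptyset$ and $D^*\cap\mathcal A=\{0\}$. Let $\Gamma$ be a compact convex base of $D^*$. By (4), and because $0\notin\widehat Q_w$,

$$0\notin\operatorname{co}\big(\widehat Q_w\cup(-\Gamma)\big).$$

The map $w\mapsto\widehat Q_w$ has a compact graph. Separation and Lemma 1 give a continuous $\xi:B\to X$ and $c>0$ with

$$\langle a,\xi(w)\rangle\ge c\qquad\text{for all }a\in\widehat Q_w\cup(-\Gamma). \tag{5}$$

In particular $\xi(B)\subset D$. By Lemma 2(b), all points $\tau\xi(w)$ are infeasible when $\tau>0$ is small. Separation and Lemma 1 then give a continuous $\theta:B\to\Delta$, depending on $\tau$, with

$$C_F(\theta(w),\tau\xi(w))<0. \tag{6}$$

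Suppose that $d_E(w,\theta(w))\ge2\delta$ for some $w$, and put $x=\tau\xi(w)$. Take $\sigma$ from (γ). Its barycenter has the form $y_\sigma=(1-\kappa)\theta(w)+\kappa y'$ with $y'\in\Delta$. By convexity and compatibility,

$$(1-\kappa)C_F(\theta(w),x)\ \ge\ C_F(y_\sigma,x)-\kappa\max_jC_F(e_j,x)\ \ge\ \langle a-\kappa a',x\rangle-o(\tau) \tag{7}$$

for some $a\in A(y_\sigma)$ and $a'\in\bigcup_jA(e_j)$. The error is uniform in $w$ and does not depend on $\theta$.

Ignoring the last coordinate in case (b), we have $a(w)\ge\delta/2$, and both $|a|$ and $|a'|$ are at most $5$ on $B$. Hence $a''=(a-\kappa a')/(1-\kappa)$ satisfies

$$a''(w)\ge\frac\delta2-5\kappa=\frac\delta4,\qquad \max_B|a''|\le5\,\frac{1+\kappa}{1-\kappa}\le6 .$$

In case (b) its last coordinate is $1$. So $a''\in\widehat Q_w$. Now (5) and (7) give $C_F(\theta(w),x)\ge c\tau-o(\tau)$, which contradicts (6) for small $\tau$. Thus $d_E(w,\theta(w))<2\delta$ for all $w$, and Lemma 3 applies.

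*Step 3: if $\gamma$ is null-homotopic, then the datum is not Lagrange regular.* By relative simplicial approximation there is a piecewise linear $\theta:B\to K$ with $\theta(B_r)\subset\gamma_r$ for all $r$. Let $\pi:\mathbb R^2\to B$ be coordinatewise truncation, and define

$$\eta_j(w)=\big(1-3\theta_j(\pi w)\big)_+,\qquad g_j(t,w)=\begin{cases}t\,\eta_j(w/t),&t>0,\\ \delta t,&t\le0.\end{cases}$$

The map $g$ is continuous and piecewise linear. Every point of $K$ has a coordinate at least $1/3$, so

$$\min_jg_j\le0\quad\text{everywhere}. \tag{8}$$

Fix $y\in\Delta$. Since $0\le\eta_j\le1$, we have $\langle y,g(t,w)\rangle\in\langle\Pi_0,(t,w)\rangle$. We claim that also

$$\langle y,g(t,w)\rangle\in\langle\Pi(v,\delta),(t,w)\rangle\qquad\text{whenever }d_E(v,y)\ge\delta. \tag{9}$$

The set on the right is $t[\delta,1]+|w-tv|_1[-1,1]$, so (9) is clear for $t\le0$. By homogeneity it remains to treat $t=1$, where the upper bound is clear. Let $\phi$ be the smallest face containing $\theta(\pi w)$. Then $\{\pi w\}\times\phi\subset E$, and $\eta_j(w)=1$ whenever $e_j\notin\phi$. Hence

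$$\langle y,\eta(w)\rangle\ge\operatorname{dist}(y,\phi)\ge d_E(\pi w,y)\ge\delta-|w-v|_1,$$

which proves (9).

By (α) and (9), the ordinary constraints $h\ge0$ defined below are compatible with the data.

In case (a), take $h_j(x)=g_j(x)-|x|^2$, $f=t$ and $M=\mathbb R_+$. By (8), the only feasible point is $0$. Condition (KKT) would require $(-1,0)\in\mathcal A$. But every element of $\mathcal A$ is nonnegative somewhere on $B$.

In case (b), take $h_j=g_j(t,w)+s$, $f=-s$ and $M=\mathbb R_+$. By (8), feasible points have $s\ge0$, so $0$ is a solution. Condition (KKT) would require the zero function to belong to some $\Pi(w_\sigma,\delta)$ or some $Q_v$, which is false.

Finally, in case (b) use the Clarke subdifferential of $C_F(y,\cdot)$ as the approximation at each $x\neq0$. Then every element $x^*$ of every approximation has last coordinate $|y|_1$. If $\xi$ is the unit vector of the $s$-axis, then $C_F(y,x)+\langle x^*,\xi\rangle\ge\frac12|y|_1$ for all $x$ near $0$. This is the regularity condition of [2].

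Step 2 covers all problems allowed in Definition 3, and the examples of Step 3 lie in the restricted classes. An algorithm for any of the stated problems would therefore decide whether $\gamma$ is null-homotopic. □

COROLLARY 3. *In each class of Theorem 2, the set of Lagrange regular data is not recursively enumerable. Hence any sufficient condition whose validity can be confirmed by an algorithm misses infinitely many Lagrange regular data.*

*Proof.* The null-homotopic edge paths form a recursively enumerable set that is not recursive. Its complement is therefore not recursively enumerable, and the proof of Theorem 2 reduces this complement to Lagrange regularity. □

REMARK 1. Step 2 uses the approximation property for only finitely many $y$, so Theorem 2 does not depend on the uniformity in Definition 2. The proof is also unchanged if one appends variables on which the data do not depend. Thus (a) holds in every dimension $n\ge3$.

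## 5. Application

We now consider mathematical programming problems in $X=\mathbb R^n$ with the ordinary constraint $h(x)=0$ or $h(x)\ge0$. The datum is cellular, and Definition 3 is restricted to such constraints.

List all pairs $(y,A_\sigma)$ in which $y$ is a vertex of the closure of $\sigma$, together with the pairs $(-y,-A_\sigma)$. Denote them by $(y_i,A_i)$, $i=1,\dots,r$, and put

$$\ell_i(x)=\min_{a\in A_i}\langle a,x\rangle,\qquad \Phi(x)=\{z\in\mathbb R^p:\langle y_i,z\rangle\ge\ell_i(x)\text{ for all }i\}.$$

A continuous $h$ with $h(0)=0$ is compatible exactly when

$$\langle y_i,h(x)\rangle\ge\ell_i(x)-o(|x|)\qquad\text{for all }i. \tag{10}$$

The vectors $\pm e_j$ occur among the $y_i$. So for compatible $h$, the quotients $h(\tau x')/\tau$ stay bounded as $\tau\downarrow0$ and $x'\to x$, and their cluster points lie in $\Phi(x)$.

If some $\Phi(x)$ is empty, which is decidable by [20], there is no compatible $h$ and regularity holds vacuously. Assume from now on that all $\Phi(x)$ are nonempty. By Hoffman's error bound [13], $\Phi$ is Lipschitz for the Hausdorff distance. Its element of least norm $\bar h(x)$ is therefore continuous in $x$.

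For equations, consider the open convex cones $C_i=\{x:\ell_i(x)>0\}$. Given an open convex cone $D$, let $\mathcal N(D)$ be the nerve of the sets $C_i\cap D$. Its simplices are the nonempty index sets $I$ with $D\cap\bigcap_{i\in I}C_i\neq\emptyset$. Let

$$\nu_D:\mathcal N(D)\to\mathbb R^p\setminus\{0\}$$

be the map that is affine on simplices and sends $i$ to $y_i$. It avoids $0$ because $\langle y_i,\bar h(x)\rangle>0$ on $C_i$. The empty map counts as null-homotopic.

THEOREM 3. *Let $A$ be a cellular datum with $N=\mathbb R^p$ and all $\Phi(x)$ nonempty. Let $T$, $M$ and $D$ be as in Lemma 2. Then $0$ is a solution for some compatible constraint $h(x)=0$ and some $f$ with derivative $T$ at $0$ if and only if $\nu_D$ is null-homotopic.*

*Proof.* Put $U=D\cap\bigcup_iC_i$. By the nerve theorem [12, Section 4.G], the map $\lambda:U\to\mathcal N(D)$ with barycentric coordinates $\lambda_i=(\ell_i)_+/\sum_j(\ell_j)_+$ is a homotopy equivalence. Let $\chi$ be a homotopy inverse.

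Suppose that $0$ is a solution. The convex hull $Z$ of the image of $\chi$ is a compact subset of $D$. By Lemma 2(b), $h(\tau\,\cdot)$ has no zero on $Z$ for small $\tau$. So $h(\tau\chi(\cdot))$ is null-homotopic in $\mathbb R^p\setminus\{0\}$. On the image of $\chi$, (10) gives

$$\langle\nu_D(\lambda(x)),h(\tau x)\rangle\ge\tau\sum_i\lambda_i(x)\ell_i(x)-o(\tau)>0 .$$

A linear homotopy therefore joins $h(\tau\chi(\cdot))$ to $\nu_D\circ\lambda\circ\chi$, which is homotopic to $\nu_D$.

Conversely, let $\nu_D$ be null-homotopic. Since $\langle\nu_D\circ\lambda,\bar h\rangle>0$ on $U$, the map $\bar h:U\to\mathbb R^p\setminus\{0\}$ is null-homotopic. We now argue as in [9, Lemma 3.3]. Put $\rho(x)=\operatorname{dist}(x,X\setminus D)^2$, so that $\rho(x)\le|x|^2$. The set

$$Z'=\{x\in D:|\bar h(x)|\ge\rho(x)\}$$

is closed in $D$. It lies in $U$, because $\bar h=0$ outside $\bigcup_iC_i$. By Borsuk's homotopy extension theorem [14], a null-homotopic map from a closed subset of a metric space into a sphere extends to the whole space. So $\bar h/|\bar h|$ extends from $Z'$ to a continuous $u:D\to S^{p-1}$.

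Define $h=\max(|\bar h|,\rho)\,u$ on $D$ and $h=\bar h$ elsewhere. Then $|h-\bar h|\le2\rho$, so $h$ is continuous and compatible. It has no zero in $D$, and Lemma 2(c) completes the proof. □

REMARK 2. Every homotopy class of maps from a finite complex into $S^{p-1}$, $p\ge2$, occurs as some $\nu_D$. To see this, represent the class by a map that is affine on the simplices of a complex $K'$, with distinct rational vertex values $y_i$ such that $|y_i|_1=1$. Let $X=\mathbb R^n$ have a basis $(e_I)$ indexed by the simplices of $K'$. Choose a linear $h$ with $\langle y_i,he_I\rangle\ge1$ for $i\in I$. In a triangulation having the $y_i$ among its vertices, set

$$A(y_i)=\{a\in[-R,R]^n:a_I\ge1\text{ whenever }i\in I\},$$

and use the whole cube on all other cells. For large $R$, the map $h$ is compatible. Moreover, if $x\in C_i$, then $\sum_Ix_I>0$, and every coordinate of largest modulus has an index $I$ containing $i$. Since $e_I\in C_i$ for $i\in I$, the half-space $D=\{\sum_Ix_I>0\}$ has nerve $K'$. In particular the Hopf map occurs, so the criterion does not reduce to a degree condition.

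THEOREM 4. *For cellular data and ordinary constraints, Lagrange regularity is decidable*

*(a) for equations $h(x)=0$, with any $n$ and $p$;*

*(b) for inequalities $h(x)\ge0$, with $n\le2$ and any $p$.*

*Proof.* (a) By Lemma 2(a) and Theorem 3, regularity fails exactly when some pair $(T,M)$ gives a nonempty cone $D$ such that $D^*\cap\mathcal A=\{0\}$ and $\nu_D$ is null-homotopic.

Given such a $D$, separate it from each nonempty intersection $\bigcap_{i\in I}C_i$ that it misses. Intersect the resulting open half-spaces with one further open half-space containing $D$. This gives a cone $D'\supset D$ defined by at most $2^r$ strict linear inequalities. It has the same nerve as $D$, and $D'^*\subset D^*$. Hence it suffices to consider $k=2^r$ and $M=\mathbb R^k_+$.

There are finitely many possible nerves. For each of them, the existence of a matrix $T$ that produces this nerve and violates (KKT) is decidable by [20]. It remains to decide whether the map $i\mapsto y_i$ is null-homotopic on it. By subdivision, compute a simplicial approximation with values in a triangulated sphere $S^{p-1}$.

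For $p=1$, compare signs. For $p=2$, test whether the induced class in $H^1(\,\cdot\,;\mathbb Z)$ vanishes. For $p\ge3$, use the algorithm of Filakovský and Vokřínek [8], which decides whether two simplicial maps between finite complexes are homotopic when the target is simply connected.

(b) For each nonempty $J\subset\{1,\dots,p\}$, the set

$$V_J=\{x:\text{some }z\in\Phi(x)\text{ has }z_j\le0\text{ for all }j\in J\}$$

is a computable finite union of closed rational polyhedral cones. Let $K(x)$ be the simplicial complex $\{J:x\in V_J\}$. Cut the plane by rational rays into acute open sectors on which $K(x)$ is constant. The complex of a sector is contained in the complex of each of its boundary rays.

A nonempty cone $D$ as in Lemma 2 meets consecutive sectors $W_0,\dots,W_q$ and contains the rays $R_1,\dots,R_q$ between them. We claim that $0$ is a solution of some compatible problem with this pair $(T,M)$ if and only if

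$$\text{there are vertices } j_i\in K(W_i) \text{ such that } j_{i-1}\text{ and } j_i \text{ are connected in } K(R_i)\quad(1\le i\le q). \tag{11}$$

Suppose that $0$ is a solution. Take unit vectors $x_i\in W_i\cap D$ and the circular arc in $D$ that joins them. For small $\tau$, the set $J(x)=\{j:h_j(\tau x)<0\}$ is nonempty along this arc, by Lemma 2(b).

On a compact set disjoint from $V_J$, the inclusion $J\subset J(x)$ is impossible for small $\tau$, by the observation following (10). Thus $J(x_i)\in K(W_i)$, and $J(x)\in K(R_i)$ for $x$ between $x_{i-1}$ and $x_i$. The open sets $\{x:h_j(\tau x)<0\}$ cover this connected subarc. Hence any choice of $j_i\in J(x_i)$ satisfies (11).

Conversely, assume (11). Around each ray $R_i$ take the region of points whose angle with $R_i$ is at most $\min(c,|x|)$. Choose $c>0$ so small that these regions are disjoint and lie in $D$. Define a continuous map $\theta$ from $\operatorname{cl}D\setminus\{0\}$ into the standard simplex of $\mathbb R^p$ as follows. Outside the regions it equals $e_{j_i}$ on $\operatorname{cl}W_i$. Across the $i$th region it runs along an edge path from $j_{i-1}$ to $j_i$ in $K(R_i)$.

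If $J$ is the support of $\theta(x)$, then $\operatorname{dist}(x,V_J)\le|x|^2$. Since $\Phi$ is Lipschitz, there is a constant $C$ such that every $x\neq0$ admits a point $z$ with

$$\operatorname{dist}(z,\Phi(x))<C|x|^2,\qquad\text{and}\qquad\langle\theta(x),z\rangle<0\ \text{ if }x\in\operatorname{cl}D.$$

Lemma 1 gives a continuous choice $z=h(x)$. With $h(0)=0$, this map is compatible and has no feasible point in $D$. Lemma 2(c) proves the claim.

Condition (11) is a finite check that depends only on the list $W_0,\dots,W_q$. In the plane, $D$ is an intersection of two open half-planes. So [20] decides whether a given list arises from a cone with $D^*\cap\mathcal A=\{0\}$. This settles $n=2$. For $n=1$, the cone $D$ is a half-line and the same argument applies with $q=0$. □

## References

1. Allali, K. and Amahroq, T., Second order approximations and primal and dual necessary optimality conditions. Optimization 40 (1997), 229–246.
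2. Amahroq, T. and Gadhi, N., On the regularity condition for vector programming problems. Journal of Global Optimization 21 (2001), 435–443.
3. Aubin, J.-P. and Ekeland, I., Applied Nonlinear Analysis. Wiley, New York, 1984.
4. Boone, W. W., The word problem. Annals of Mathematics 70 (1959), 207–265.
5. Čadek, M., Krčál, M., Matoušek, J., Vokřínek, L. and Wagner, U., Extendability of continuous maps is undecidable. Discrete and Computational Geometry 51 (2014), 24–66.
6. Dien, P. H., On the regularity condition for the extremal problem under locally Lipschitz inclusion constraints. Applied Mathematics and Optimization 13 (1985), 151–161.
7. Dolgopolik, M. V., A new constraint qualification and sharp optimality conditions for nonsmooth mathematical programming problems in terms of quasidifferentials. SIAM Journal on Optimization 30 (2020), 2603–2627.
8. Filakovský, M. and Vokřínek, L., Are two given maps homotopic? An algorithmic viewpoint. Foundations of Computational Mathematics 20 (2020), 311–330.
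9. Franek, P. and Krčál, M., Robust satisfiability of systems of equations. Journal of the ACM 62 (2015), Article 26.
10. Gould, F. J. and Tolle, J. W., A necessary and sufficient qualification for constrained optimization. SIAM Journal on Applied Mathematics 20 (1971), 164–172.
11. Halkin, H., Implicit functions and optimization problems without continuous differentiability of the data. SIAM Journal on Control 12 (1974), 229–236.
12. Hatcher, A., Algebraic Topology. Cambridge University Press, 2002.
13. Hoffman, A. J., On approximate solutions of systems of linear inequalities. Journal of Research of the National Bureau of Standards 49 (1952), 263–265.
14. Hu, S.-T., Homotopy Theory. Academic Press, New York, 1959.
15. Ioffe, A. D., A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints. Mathematical Programming 58 (1993), 137–145.
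16. Jourani, A. and Thibault, L., Approximations and metric regularity in mathematical programming in Banach space. Mathematics of Operations Research 18 (1993), 390–401.
17. Novikov, P. S., On the algorithmic unsolvability of the word problem in group theory. Trudy Matematicheskogo Instituta imeni V. A. Steklova 44 (1955).
18. Rockafellar, R. T., Convex Analysis. Princeton University Press, 1970.
19. Sussmann, H. J., Generalized differentials, variational generators, and the maximum principle with state constraints. In: Nonlinear and Optimal Control Theory, Lecture Notes in Mathematics 1932, Springer, 2008.
20. Tarski, A., A Decision Method for Elementary Algebra and Geometry. University of California Press, 1951.
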